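# Model Selection that Dominates Least Squares in Moderate Dimensional VECM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, consistent model selection makes the maximal risk of an estimator unbounded relative to least squares. We show that this conflict disappears in Gaussian vector error correction models of moderate dimension. A goodness-of-fit check, with shrinkage toward the random walk when it fails, turns any Lasso-type estimate into one with smaller exact risk than least squares. Risk refers to the in-sample conditional means of $m$ series, and the sample size $T$ must be large.

Without lagged differences and with known error covariance, dominance holds for every coefficient matrix, explosive ones included, if $\sqrt T\log T\le m\le T/\log^2T$. With a fixed positive number of lags and unknown covariance, it holds if $\log^3T\le m\le T/\log^2T$, uniformly over systems whose differences have a bounded transfer function. This class allows every cointegration rank and arbitrarily weak loadings. In its parsimonious members, under minimal-signal and conditioning assumptions, one estimator both dominates least squares and has the oracle property. For a known small rank, a variant dominates reduced rank regression.

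*JEL classification:* C13, C32, C52

*Keywords:* cointegration, VECM, Lasso, model selection, James–Stein estimator, uniform risk

## 1 Introduction

Systems of exchange rates or macroeconomic series often have too many components for an unrestricted vector error correction model (VECM) to be estimated well. Lasso-type methods respond by choosing the cointegration rank, the lags and individual zero coefficients from the data. Chen and Schienle (2019) develop such a method for moderate dimensions. They expect sparsity to lower the mean squared error in finite samples, and their simulations support this. Their theorems, however, are pointwise limits, and there is reason to doubt a uniform version. In regressions of fixed dimension, consistent selection forces the maximal risk to diverge relative to least squares (Yang, 2005; Leeb and Pötscher, 2008). The damage comes from small non-zero coefficients, and slow error correction is a leading example.

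In this paper, we show that selection need not cost any risk once the dimension grows. We take an arbitrary estimate and keep it if it is parsimonious and fits almost as well as the true model would. Otherwise we return a slightly shrunken least squares estimate. Our results assume Gaussian errors and measure the squared error of the fitted conditional means. For large $T$, and in the dimension ranges given in the abstract, the new estimator has strictly smaller risk than least squares in two settings.

1. There are no lagged differences and the covariance is known. The coefficient matrix is then completely unrestricted (Theorem 3.2).
2. There are lagged differences and the covariance is unknown. We then require a bound on the transfer function from errors to differences, but no lower bound on any coefficient (Theorem 3.3).

Under this bound and for small cointegration rank, accurate parsimonious estimates pass the check (Theorem 3.4). Dominance is therefore compatible with the oracle property (Corollary 3.1). The first setting rests on an explicit James–Stein inequality that holds for all autoregressive roots whenever $T>m$ and $m(m-6)>8T$. The second rests on bounds for the least squares loss that are uniform over near unit roots.

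Our work builds on the literature on penalized cointegration, see Liao and Phillips (2015), Liang and Schienle (2019) and, for predictive regressions, Mei and Shi (2024) and Chen et al. (2026). These papers establish selection consistency or convergence rates. Hansen (2010, 2016) studies the asymptotic risk of averaging and shrinkage in fixed dimension, and Holberg and Ditlevsen (2022) average over cointegration ranks. Shrinkage toward the random walk is familiar from Litterman (1986). We know of no earlier estimator that selects the rank consistently and has uniformly smaller risk than least squares.

Several ideas come from the normal means problem. There, George (1986) and Zhou and Hwang (2005) combine the improvement of James and Stein (1961) with multiple targets or thresholding. Li (1989) and Beran and Dümbgen (1998) exploit that a high-dimensional loss can be estimated accurately. These arguments need a fixed design. In a VECM the errors generate the design, and unit roots change the least squares loss at first order, as the analysis of Johansen's statistics by Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) shows.

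Section 2 introduces the model and the estimators. Section 3 states the main results. Section 4 treats reduced rank regression and the limits of the approach. Proofs are in the Appendix. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\mathcal P_M$ for the projection onto the row space of $M$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-a})$ for every $a$, uniformly over the stated dimensions and parameters. A w.o.p. bound containing $o(1)$ holds w.o.p. with any fixed $\varepsilon>0$ in its place.

## 2 Model and Estimation

We observe an $m$-dimensional series
$$\Delta Y_t=\Pi Y_{t-1}+B_1\Delta Y_{t-1}+\dots+B_P\Delta Y_{t-P}+u_t,\qquad t=1,\dots,T. \tag{1}$$

**Assumption 2.1.** *The errors $u_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite, $Y_t=0$ for $t\le0$, and $P$ is fixed.*

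Collect the observations in columns. Let $Y_{-1}$ contain the lagged levels and $W$ the $mP$ lagged differences. With $X=[Y_{-1}',W']'$, $B=[B_1,\dots,B_P]$ and $D=[\Pi,B]$, the model is $\Delta Y=DX+U$. The least squares estimates are
$$\tilde D=\Delta YX'(XX')^{-1},\qquad \tilde\Sigma=T^{-1}\Delta Y(I-\mathcal P_X)\Delta Y'.$$
The loss and risk of an estimate $\bar D$ are
$$\ell(\bar D)=\|\Sigma^{-1/2}(\bar D-D)X\|_F^2,\qquad R(\bar D)=\mathbb E\,\ell(\bar D).$$

The *size* of $D$ is $m\operatorname{rank}(\Pi)$ plus the number of non-zero entries of $B$. We call $D$ *parsimonious* if its size is at most $m^2/\log^2T$. A *candidate* $\check D$ is any measurable function of the data, for instance the Lasso of Chen and Schienle (2019) with any tuning.

### 2.1 Special case

Let $P=0$, let $\Sigma$ be known and let $T>m$. The matrix $\Pi$ is arbitrary. Put
$$V=\|\Sigma^{-1/2}\Delta Y\|_F^2,\qquad \tilde\Pi_\gamma=(1-\gamma/V)\,\tilde\Pi. \tag{2}$$
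Since $\tilde\Pi$ is not Gaussian, Stein's argument does not apply to it directly. The next two lemmas replace that argument. The first finds about $m^2/2$ directions with exactly Gaussian estimation error.

**Lemma 2.1.** *Under Assumption 2.1, for every $\Pi$, the loss $\ell(\tilde\Pi)$ is bounded below by a $\chi^2_q$ variable with $q\ge m(m-2)/2$. Moreover,*
$$\mathbb E[\ell(\tilde\Pi)/V]\ge\big(m(m-6)/2+2\big)\,\mathbb E[1/V].$$

The second controls the feedback from errors to regressors.

**Lemma 2.2.** *Let $N=\langle\Sigma^{-1}\Pi Y_{-1},U\rangle$. Under Assumption 2.1, for every $\Pi$,*
$$\mathbb E[N/V]\ge-4(T-1)\,\mathbb E[1/V].$$

We accept a candidate $\check\Pi$ if it is parsimonious and
$$\|\Sigma^{-1/2}(\Delta Y-\check\Pi Y_{-1})\|_F^2\le mT+\frac{m^2}8,\qquad V\le T^3,\qquad Y_{-1}Y_{-1}'\succeq\Sigma. \tag{3}$$
The final estimate $\hat\Pi$ is $\check\Pi$ upon acceptance and $\tilde\Pi_{m^2/2}$ otherwise. We study it for
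$$\sqrt T\log T\le m\le T/\log^2T. \tag{4}$$

### 2.2 General case

Now $\Sigma$ is unknown and
$$\log^3T\le m\le T/\log^2T. \tag{5}$$
Let $A(z)=(1-z)I-\Pi z-\sum_jB_j(1-z)z^j$ and fix $K\ge1$.

**Assumption 2.2.** *For all $|z|<1$, the matrix $A(z)$ is invertible and $\|\Sigma^{-1/2}(1-z)A(z)^{-1}\Sigma^{1/2}\|\le K$.*

Every system satisfying the conditions of the Granger representation theorem meets this assumption for some $K$. A single $K$ also covers arbitrarily slow error correction. For example, $K=2$ covers $\Sigma=I$, $B=0$ and all symmetric $\Pi$ with eigenvalues in $[-1,0]$.

With $\Sigma$ unknown, a candidate must be compared with the least squares fit. We therefore need the magnitude of the least squares loss.

**Lemma 2.3.** *Let $P\ge0$ and let Assumptions 2.1, 2.2 and (5) hold.*

1. *W.o.p., $\ell(\tilde D)\ge(P+1-o(1))m^2$.*
2. *If $\operatorname{rank}(\Pi)\le m/\log^2T$, then w.o.p. $\ell(\tilde D)\le(P+2+o(1))m^2$.*

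For $P\ge1$, we accept $\check D$ if it is parsimonious and
$$\|\tilde\Sigma^{-1/2}(\tilde D-\check D)X\|_F^2\le(P+5/2)\,m^2. \tag{6}$$
The final estimate $\hat D$ is $\check D$ upon acceptance and $(1-1/T)\tilde D$ otherwise. It does not depend on $K$.

For a parsimonious candidate, the left side of (6) is close to $\ell(\tilde D)+\ell(\check D)$. The threshold exceeds the upper bound in Lemma 2.3, so accurate candidates pass. It is less than twice the lower bound, so candidates that pass beat least squares.

## 3 Technical Results

### 3.1 Risk dominance for special VECM

**Theorem 3.1.** *Let Assumption 2.1 hold with $P=0$, known $\Sigma$ and $T>m$. For every $\Pi\in\mathbb R^{m\times m}$ and $\gamma>0$,*
$$R(\tilde\Pi)-R(\tilde\Pi_\gamma)\ge\gamma\,\big(m(m-6)-8T+12-\gamma\big)\,\mathbb E[1/V].$$
*In particular, $\tilde\Pi_\gamma$ strictly dominates least squares if $0<\gamma\le m(m-6)-8T$.*

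With $m=40$ and $T=140$, for example, any $\gamma\in(0,240]$ works. The gain can be exponentially small in explosive systems. It is nevertheless large enough to pay for model selection.

**Theorem 3.2.** *There is an absolute constant $T_0$ with the following property. Let Assumption 2.1 and (4) hold with $P=0$, known $\Sigma$ and $T\ge T_0$. For every candidate and every $\Pi\in\mathbb R^{m\times m}$,*
$$R(\hat\Pi)\le R(\tilde\Pi)-\frac{m^4}6\,\mathbb E[1/V]<R(\tilde\Pi).$$

### 3.2 Risk dominance for general VECM

**Theorem 3.3.** *Let $P\ge1$, let Assumption 2.1 and (5) hold, and let $T\ge T_0(K,P)$. For every candidate and every $(D,\Sigma)$ satisfying Assumption 2.2,*
$$R(\hat D)\le R(\tilde D)-m^2/T.$$

The true system need not be sparse or of low rank. Assumption 2.2 bounds the coefficients, so some strict improvement on least squares is easy here. The content of the theorem is that the improvement survives the selection step.

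### 3.3 Model selection consistency

In this subsection, either $P=0$, $\Sigma$ is known, (4) holds and $\hat D=\hat\Pi$, or $P\ge1$ and (5) holds.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold with $\operatorname{rank}(\Pi)\le m/\log^2T$. W.o.p., every parsimonious candidate with $\ell(\check D)\le m^2/10$ is accepted.*

The selection theory of Chen and Schienle (2019) is for fixed $m$, so we give a simple candidate for growing $m$. Choose $\tau=\tau_T$ with $\tau^2T/(m\log T)\to\infty$. Select as the rank the number of singular values of $\tilde\Pi$ above $\tau$. Select the entries of $\tilde B$ that exceed $\tau$ in absolute value. Let $\check D$ minimize $\|\Delta Y-\bar DX\|_F$ over all $\bar D$ with at most this rank and with zeros at the unselected entries.

**Corollary 3.1.** *Use this candidate, so that Theorem 3.2 or 3.3 applies to $\hat D$. Let Assumptions 2.1 and 2.2 hold, let $\|\Sigma\|\|\Sigma^{-1}\|\le K$, and let $D$ be parsimonious of size $d$. Suppose the non-zero singular values of $\Pi$ and the non-zero entries of $B$ are at least $2\tau$ in absolute value. Then:*

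1. *W.o.p., the selected rank and zero pattern are correct, and $\hat D$ is the least squares fit under the true restrictions.*
2. *For large $T$, $R(\hat D)\le C(K,P)(d+1)\log T$, whereas $R(\tilde D)\ge(P+1-o(1))m^2$.*

The check cannot be omitted. Take $P\ge1$, $\tau\le1$, $\Sigma=I$, $B_1=\tau I/2$ and all other coefficients zero. By Lemma A.1, the candidate is zero w.o.p., with loss of order at least $\tau^2mT\gg m^2\log T$. By Lemma 2.3, least squares has risk $O(m^2)$.

## 4 Extensions

### 4.1 Refined estimation for a known rank

Chen and Schienle (2019) compare their refined Lasso with reduced rank regression at the true rank. Our method also applies to this benchmark. Let $\tilde D_r$ minimize $\|\tilde\Sigma^{-1/2}(\Delta Y-\bar DX)\|_F$ subject to $\operatorname{rank}(\bar\Pi)\le r$. This is the Gaussian maximum likelihood estimate of Johansen (1995). Accept $\check D$ if it is parsimonious and
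$$\|\tilde\Sigma^{-1/2}(\tilde D_r-\check D)X\|_F^2\le(P+1/2)\,m^2. \tag{7}$$
Let $\hat D_r$ be $\check D$ upon acceptance and $\tilde D_r-T^{-1}[0,\Delta YW'(WW')^{-1}]$ otherwise.

**Theorem 4.1.** *Let $P\ge1$ and let Assumptions 2.1, 2.2 and (5) hold with $\operatorname{rank}(\Pi)\le r\le m/\log^2T$. For $T\ge T_0(K,P)$ and every candidate,*
$$R(\hat D_r)\le R(\tilde D_r)-m^2/T.$$
*W.o.p., every parsimonious candidate with $\ell(\check D)\le m^2/10$ is accepted.*

### 4.2 Limits of the approach

For the estimator (2), the order $\sqrt T$ in Theorem 3.1 is necessary up to a logarithm. One seasonal unit root destroys dominance below it.

**Proposition 4.1.** *Let Assumption 2.1 hold with $P=0$, $\Sigma=I$ and $\Pi=\operatorname{diag}(-2,-1,\dots,-1)$. If $m^2\log T/T\to0$, then for large $T$ we have $R(\tilde\Pi_\gamma)>R(\tilde\Pi)$ for all $\gamma>0$.*

We do not prove dominance over all coefficients when there are lags or $\Sigma$ is unknown. Nor do we treat out-of-sample loss. The thresholds $T_0$ are large and have not been optimized, so only Theorem 3.1 gives a numerical guarantee at macroeconomic sample sizes.

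## A Proofs

We replace $Y_t$ by $\Sigma^{-1/2}Y_t$, so that $U$ has independent standard normal entries. Losses and the statistics in (3), (6) and (7) are unchanged. The parsimonious matrices are replaced by their images under $D\mapsto\Sigma^{-1/2}D(I\otimes\Sigma^{1/2})$. Constants $C,c>0$ may depend on $K$ and $P$. Put
$$Q=\ell(\tilde D)=\|U\mathcal P_X\|_F^2,\qquad H(z)=(1-z)A(z)^{-1}=\sum_{j\ge0}\Psi_jz^j.$$
With $u=\operatorname{vec}U$ and $L$ the lag matrix, $\operatorname{vec}\Delta Y=Hu$ for the block Toeplitz matrix $H=H(L)$. Under Assumption 2.2, $\|H\|\le K$.

We use standard net arguments and singular value bounds for Gaussian matrices (Vershynin, 2018), and two inequalities. First, for a standard normal vector $g$ and a fixed square matrix $M$, with probability at least $1-2e^{-x}$,
$$|g'Mg-\operatorname{tr}M|\le2\sqrt x\,\|M\|_F+2x\|M\|. \tag{8}$$
Second, let $Z$ have predictable columns, let $\Gamma\succ0$ be fixed, and let $U_0$ consist of $q$ fixed orthonormal combinations of the rows of $U$. With probability at least $1-e^{-x}$,
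$$\operatorname{tr}\big(U_0Z'(ZZ'+\Gamma)^{-1}ZU_0'\big)\le q\log\det(I+\Gamma^{-1}ZZ')+2x. \tag{9}$$
This is the method of mixtures (Abbasi-Yadkori et al., 2011). One integrates the mean-one variable $\exp(\langle MZ,U_0\rangle-\|MZ\|_F^2/2)$ over $M$ with independent $N(0,\Gamma^{-1})$ rows and applies Markov's inequality.

**Lemma A.1.** *Under Assumptions 2.1, 2.2 and (5), $\|D\|\le C$ and w.o.p.*
$$\|U\|_F\le T,\quad\|X\|_F\le T^3,\quad XX'\succeq cTI,\quad\|U\mathcal P_X\|^2\le Cm\log T,\quad\|\tilde\Sigma-I\|=o(1).$$

*Proof.* With $B(z)=\sum_jB_jz^j$,
$$H(z)^{-1}=I-B(z)-\Pi z/(1-z). \tag{10}$$
Thus $\Pi$ and the $B_j$ are fixed polynomials in $\Psi_1,\dots,\Psi_{P+1}$, whose norms are at most $K$. This bounds $\|D\|$. The first two w.o.p. bounds follow from (8) and $\|X\|_F\le CT\|U\|_F$.

For the third we use a small-ball argument, as in Simchowitz et al. (2018). Let $x_t$ be column $t\ge P+2$ of $X$, and condition on the errors up to time $t-P-2$. Then $(u_{t-1},\dots,u_{t-P-1})$ is an invertible affine function of $x_t$ with bounded linear part. Hence $b'x_t$ is conditionally normal with variance at least $c$, for every unit vector $b$. Using every $(P+1)$th date gives $\mathbb E\exp(-b'XX'b)\le e^{-cT}$. Apply Markov's inequality on a $T^{-4}$-net of the sphere, which has $e^{o(T)}$ points, and extend to all $b$ using $\|X\|_F\le T^3$.

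For the fourth, apply (9) with $Z=X$, $q=1$, $\Gamma=I$ and $x=m\log T$ on a $1/2$-net of row combinations. The last follows from $T\tilde\Sigma=UU'-U\mathcal P_XU'$. □

The next lemma shows that a parsimonious matrix cannot fit much noise.

**Lemma A.2.** *Let $\mathcal M$ be the image of the matrices of size at most $d$ under $D\mapsto A_1D(I\otimes A_2)$, for fixed invertible $A_1,A_2$. Let $m\le T$, $a\ge1$, $0<\varepsilon\le1$, and let $D_*$ be fixed with $\|D_*\|_F\le T^a$. Outside an event of probability $2e^{-x}$ the following holds. If $\|X\|_F,\|U\|_F\le T^a$, then all $\bar D\in\mathcal M$ with $\|\bar D\|_F\le T^a$ satisfy*
$$|\langle(\bar D-D_*)X,U\rangle|\le\varepsilon\|(\bar D-D_*)X\|_F^2+\varepsilon^{-1}\big(C_a(d+1)\log T+x\big).$$

*Proof.* For fixed $M$, the variables $\exp(\pm2\varepsilon\langle MX,U\rangle-2\varepsilon^2\|MX\|_F^2)$ have mean one. So $|\langle MX,U\rangle|\le\varepsilon\|MX\|_F^2+y/(2\varepsilon)$ outside probability $2e^{-y}$.

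A matrix of rank $r$ is described by two $m\times r$ factors. The lag part of $\bar D$ lies in one of at most $(1+Pm^2)^d$ subspaces of dimension at most $d$. The matrices in question therefore have a $T^{-4a}$-net with logarithmic cardinality at most $C_a(d+1)\log T$. Take a union bound. Passing to the nearest net point changes both sides by $O(1)$. □

Write $F=(\check D-D)X$, so that $\|F\|_F^2=\ell(\check D)$. Then
$$\|\Delta Y-\check DX\|_F^2=\|U\|_F^2+\ell(\check D)-2\langle F,U\rangle, \tag{11}$$
$$\|(\tilde D-\check D)X\|_F^2=Q+\ell(\check D)-2\langle F,U\rangle. \tag{12}$$
Fix $a$ and $\varepsilon$. For large $T$, Lemma A.2 shows that outside probability $2e^{-\varepsilon^2m^2/2}$,
$$|\langle F,U\rangle|\le\varepsilon\big(\ell(\check D)+m^2\big) \tag{13}$$
for all parsimonious $\check D$, provided $D,\check D,X,U$ have Frobenius norms at most $T^a$.

### Proof of Lemma 2.1

After an orthogonal change of coordinates, $\Pi$ is in real Schur form. It is block upper triangular with blocks of sizes $m_b\le2$. Let $n_b$ be the number of rows after block $b$. These rows of $X$ depend only on the corresponding rows $U_{>b}$ of $U$. Let $\mathcal P_b$ project onto their span, which has dimension $n_b$ almost surely. Then
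$$Q\ge\sum_b\|U_b\mathcal P_b\|_F^2.$$
Given $U_{>b}$, term $b$ is $\chi^2_{m_bn_b}$, and the later terms are fixed. So the sum is $\chi^2_q$ with $q=(m^2-\sum_bm_b^2)/2\ge m(m-2)/2$.

For the second claim, tilt the law of $u$ by $e^{-\lambda V/2}$. Since $V=\|Hu\|^2$, the tilted law is $N(0,(I+\lambda H'H)^{-1})$. Denote its expectation by $\mathbb E_\lambda$.

Under this law, the covariance of $U_b$ given $U_{>b}$ is at least its covariance given all other rows. The latter is $\Omega_b=(I+\lambda(H'H)_{bb})^{-1}$. If $s_i$ are the singular values of $H$, eigenvalue interlacing gives
$$\operatorname{tr}(I-\Omega_b)\le\sum_i\frac{\lambda s_i^2}{1+\lambda s_i^2}=\lambda\,\mathbb E_\lambda V.$$
Hence $\mathbb E_\lambda\|U_b\mathcal P_b\|_F^2\ge m_bn_b-\lambda\mathbb E_\lambda V$. At most $m-1$ blocks have $n_b>0$, so
$$\mathbb E[Qe^{-\lambda V/2}]\ge q\,\mathbb E[e^{-\lambda V/2}]-(m-1)\lambda\,\mathbb E[Ve^{-\lambda V/2}].$$
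Integration over $\lambda>0$ yields $\mathbb E[Q/V]\ge(q-2(m-1))\mathbb E[1/V]$. □

Here and in the next proof we take $mT\ge3$, so that $\mathbb E[1/V]<\infty$. The remaining case is trivial because the claimed lower bounds are $-\infty$.

### Proof of Lemma 2.2

Put $G=H-I$. Then $N=u'Gu$ and $\operatorname{tr}G=0$. With $\Phi=I+\Pi$,
$$H(z)=(1-z)(I-\Phi z)^{-1},\qquad G(z)=\Pi z(I-\Phi z)^{-1},\qquad z\frac{dH}{dz}=\Pi z(I-\Phi z)^{-2}.$$
Thus $H(z)G(z)=(1-z)z\,dH/dz$.

Let $\mathcal T$ multiply the observation at date $t$ by $t-(T+1)/2$. Then $\mathcal TL^j-L^j\mathcal T=jL^j$. Since $L$ commutes with $H$, we obtain
$$HG=\mathcal KH-H\mathcal K,\qquad\mathcal K=(I-L)\mathcal T,\qquad\|\mathcal K\|\le T-1.$$
Let $Hv_i=s_iw_i$ and $H'w_i=s_iv_i$ be the singular triples. All $s_i$ are positive because $\det H=1$. Multiplying the identity by $w_i'$ and $v_i$ and dividing by $s_i$ gives
$$v_i'Gv_i=w_i'\mathcal Kw_i-v_i'\mathcal Kv_i\le2(T-1).$$

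Write $u=\sum_i\zeta_iv_i$, so that $V=\sum_is_i^2\zeta_i^2$. Sign symmetry, $\operatorname{tr}G=0$ and Gaussian integration by parts give
$$\mathbb E\frac NV=\sum_iv_i'Gv_i\,\mathbb E\frac{\zeta_i^2-1}V=-2\sum_iv_i'Gv_i\,\mathbb E\frac{s_i^2\zeta_i^2}{V^2}\ge-4(T-1)\,\mathbb E\frac1V.\qquad\square$$

### Proof of Lemma 2.3

**Part 1.** The idea is that each row of $U$ affects only $O(\log^2T)$ combinations of the regressors, up to a negligible error. Related low-rank approximations are used for matrix equations (Grasedyck, 2004).

Let $|z_0|=1-1/T$. By (10), $\|\Pi H(z_0)\|\le C|1-z_0|$. For $|z-z_0|\le c|1-z_0|$ with $c$ small, (10) then gives
$$\|(H(z)^{-1}-H(z_0)^{-1})H(z_0)\|\le C\frac{|z-z_0|}{|1-z|}+C|z-z_0|\le\frac12.$$
So $H$ extends holomorphically to this disc, with norm at most $2K$.

The circle $|z|=1-1/T$ is covered by $O(\log T)$ such discs with their radii halved. On each, a Taylor polynomial of degree $O(\log T)$ approximates $H$ within $T^{-11}$. Fix $i$. Let $\mathcal V\subset\mathbb R^m$ be spanned by the real and imaginary parts of the $i$th columns of all these Taylor coefficients. Then $\dim\mathcal V=O(\log^2T)$. By Cauchy's formula on the circle,
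$$\operatorname{dist}(\Psi_je_i,\mathcal V)\le T^{-10}\qquad(0\le j\le T).$$

Let the columns of $O$ be an orthonormal basis of $\mathcal V^\perp$, and let $U_i$ be row $i$ of $U$. Decompose
$$X_1=(I_{P+1}\otimes O')X=X_0+E,$$
where $E$ is the contribution of $U_i$ and $X_0$ is independent of $U_i$. W.o.p., $\|E\|_F\le T^{-7}$ and $X_1X_1'\succeq cTI$. Hence $X_0$ has full row rank $(P+1-o(1))m$, and $\|\mathcal P_{X_1}-\mathcal P_{X_0}\|\le T^{-6}$. Therefore w.o.p.
$$\|U_i\mathcal P_X\|\ge\|U_i\mathcal P_{X_1}\|\ge\|U_i\mathcal P_{X_0}\|-1.$$
Given $X_0$, the variable $\|U_i\mathcal P_{X_0}\|^2$ is $\chi^2$ with $\operatorname{rank}(X_0)$ degrees of freedom. Apply (8) and sum over $i$. This proves Part 1. With $W$ in place of $X$, the same argument gives $\|U\mathcal P_W\|_F^2\ge(P-o(1))m^2$ w.o.p.

**Part 2.** Let $r=\operatorname{rank}(\Pi)$ and $n=m-r$. Rotate the coordinates so that the first $n$ rows of $\Pi$ vanish. Let $\Xi$ be the $n\times T$ matrix whose column $t$ holds the first $n$ coordinates of $\sum_{s<t}u_s$. Summing (1) shows that these are also the first $n$ coordinates of $Y_{t-1}-\sum_jB_jY_{t-1-j}$. So the rows of $\Xi$ lie in the row space of $X$. All random bounds below hold w.o.p.

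*Step 1: lagged differences.* Let $\Gamma=\mathbb E\,WW'$. For a unit vector $b$, the vector $W'b$ is Gaussian with covariance at most $CI$. By (8) and a net, $\|WW'-\Gamma\|=o(T)$. Since $WW'\succeq cTI$, we get $\Gamma\succeq cTI/2$ and $\Gamma^{-1/2}WW'\Gamma^{-1/2}=I+o(1)$. Apply (9) with $\Gamma/\varepsilon$ and $q=x=m$:
$$\|U\mathcal P_W\|_F^2\le(1+o(1))(1+1/\varepsilon)\big(Pm^2\log(1+\varepsilon)+2m\big).$$
As $\varepsilon$ is arbitrary, this and Part 1 give
$$\|U\mathcal P_W\|_F^2=(P+o(1))m^2. \tag{14}$$

*Step 2: random walks.* Let $\mathcal C$ be the $T\times T$ matrix with ones strictly below the diagonal and zeros elsewhere. Row $i$ of $\Xi$ is $U_i\mathcal C'$. The non-zero eigenvalues of $\mathcal C\mathcal C'$ are
$$\kappa_j=\Big(2\sin\frac{(2j-1)\pi}{4T-2}\Big)^{-2}\asymp\frac{T^2}{j^2},\qquad 1\le j<T.$$
In the corresponding eigenbasis, $\Xi$ has columns $\sqrt{\kappa_j}\,g_j$ with independent $g_j\sim N(0,I_n)$. We use the leave-one-out method of Silverstein and Bai (1995). Put
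$$S=\Xi\Xi',\qquad S_j=S-\kappa_jg_jg_j',\qquad\theta=\operatorname{tr}S^{-1},\qquad\theta_j=g_j'S_j^{-1}g_j.$$
Keeping only the indices up to $4n+1$ shows that $\|S^{-1}\|\le\|S_j^{-1}\|\le Cn/T^2$ for all $j$. Also $0\le\operatorname{tr}S_j^{-1}-\theta\le\|S_j^{-1}\|$. By (8) with $x=(\log T)^{5/4}=o(\sqrt n)$, we have $\theta_j=\theta+o(n^2/T^2)$ uniformly in $j$.

The diagonal entries of $\mathcal P_\Xi$ in this basis are $p_j=\kappa_j\theta_j/(1+\kappa_j\theta_j)$, and they sum to $n$. For fixed $a>0$ and $\vartheta=an^2/T^2$, since $n\to\infty$ and $n/T\to0$,
$$\frac1n\sum_j\frac{\kappa_j\vartheta}{1+\kappa_j\vartheta}\to\int_0^\infty\frac{a\,dy}{a+\pi^2y^2}=\frac{\sqrt a}2.$$
By monotonicity, $\theta$ and all $\theta_j$ equal $(4+o(1))n^2/T^2$. Consequently,
$$\|(I-\mathcal P_\Xi)\mathcal C\|_F^2=\sum_j\kappa_j(1-p_j)=\sum_jp_j/\theta_j\le CT^2/n. \tag{15}$$

For $i\le n$, let $\mathcal P_{-i}$ project onto the other $n-1$ rows of $\Xi$. It is independent of $U_i$ and also satisfies (15). Partitioned regression gives
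$$\|U_i\mathcal P_\Xi\|^2=\|U_i\mathcal P_{-i}\|^2+\nu_i^2\,(S^{-1})_{ii},\qquad\nu_i=U_i(I-\mathcal P_{-i})\mathcal CU_i'.$$
The first term is $\chi^2_{n-1}$. Since $\mathcal C+\mathcal C'=\mathbf 1\mathbf 1'-I$, the conditional mean of $\nu_i$ lies in $[-T/2,T/2]$. By (8) with the same $x$ and (15), $\nu_i$ differs from this mean by $o(T)$. For $i>n$, $\|U_i\mathcal P_\Xi\|^2$ is $\chi^2_n$. Summing over $i$,
$$\|U\mathcal P_\Xi\|_F^2\le(1+o(1))(mn+T^2\theta/4)\le(2+o(1))m^2. \tag{16}$$

*Step 3: combination.* Let $J=\lceil\sqrt{mT}\rceil$ and let $\mathcal E$ be the span of the first $J$ eigenvectors of $\mathcal C\mathcal C'$. We have $\|\sum_{j>J}\kappa_jg_jg_j'\|\le CT^2/J$ and $\|S^{-1}\|\le Cn/T^2$. So every unit vector in the row space of $\Xi$ has squared norm at most $Cm/J$ outside $\mathcal E$. By (8), a net and $WW'\succeq cTI$, every unit vector in the row space of $W$ has squared norm at most $CJ/T$ inside $\mathcal E$.

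The largest cosine between the two row spaces is therefore $o(1)$. Their sum is direct, and the projection onto it is at most $(1+o(1))(\mathcal P_\Xi+\mathcal P_W)$. Its orthogonal complement in the row space of $X$ has dimension $r$. This complement contributes at most $r\|U\mathcal P_X\|^2=o(m^2)$ to $Q$. Adding (14) and (16) proves the claim. □

### Proof of Theorem 3.1

Since $\tilde\Pi X=\Pi X+U\mathcal P_X$ and $\|\tilde\Pi X\|_F^2\le V$,
$$\ell(\tilde\Pi)-\ell(\tilde\Pi_\gamma)=\frac{2\gamma(N+Q)}V-\frac{\gamma^2\|\tilde\Pi X\|_F^2}{V^2}\ge\frac{\gamma(2N+2Q-\gamma)}V. \tag{17}$$
Take expectations and apply Lemmas 2.1 and 2.2. □

### Proof of Theorem 3.2

Let $\gamma=m^2/2$, $h=\mathbb E[1/V]$ and $\rho=\|\Pi\|_F$, and let $\mathcal A$ be the acceptance event. For large $T$, Theorem 3.1 gives $R(\tilde\Pi)-R(\tilde\Pi_\gamma)\ge m^4h/5$. It thus suffices to prove
$$\mathbb E\big[(\ell(\check\Pi)-\ell(\tilde\Pi_\gamma))1_{\mathcal A}\big]\le h. \tag{18}$$
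As $\|\Psi_j\|\le(1+\rho)^j$, Jensen's inequality gives
$$h\ge T^{-3}(1+\rho)^{-2T}. \tag{19}$$
On $\mathcal A$, (3) implies $\|X\|_F\le T^{5/2}$ and $\|\check\Pi\|_F\le\|\check\Pi X\|_F\le2T^{3/2}$. Hence $\ell(\check\Pi)\le T^6(1+\rho)^2$ there.

*Case 1: $\rho>T^2$.* On $\mathcal A$ we have $\|U\|_F\ge\|\Pi X\|_F-\sqrt V\ge\rho/2$. Gaussian concentration gives $\mathbb P(\mathcal A)\le e^{-\rho^2/32}$. Together with (19), this proves (18) for large $T$.

*Case 2: $\rho\le T^2$.* On $\mathcal A$, the norms required for (13) are at most $T^5$, and $\ell(\check\Pi)\le T^{11}$. Let $\varepsilon=1/100$ and consider three conditions:
$$\text{(13) holds},\qquad Q\ge m^2/3,\qquad\|U\|_F^2\ge mT-\varepsilon m^2.$$
Suppose they hold and $\mathcal A$ occurs. Then (3) and (11) give $\ell(\check\Pi)\le m^2/6$. Applying (11) and (13) to the zero matrix gives $V\ge mT/2$, so
$$\ell(\tilde\Pi_\gamma)\ge(\sqrt Q-\gamma/\sqrt V)^2\ge m^2/4.$$
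The integrand in (18) is then negative.

The first two conditions fail with probability at most $e^{-cm^2}$, by (13) and Lemma 2.1. Since $m^2\ge T\log^2T$, (19) shows that this is $o(T^{-11}h)$.

For the third condition, write $V=\sum_is_i^2\zeta_i^2$ as in the proof of Lemma 2.2. Put
$$\mathcal I=\{i:s_i>T^2\},\qquad p=\mathbb P\Big(\sum_{i\in\mathcal I}s_i^2\zeta_i^2\le T^3\Big).$$
If $|\mathcal I|>\varepsilon m^2/2$, then $\mathbb P(\mathcal A)\le p\le T^{-|\mathcal I|/2}\le e^{-cm^2}$, which again suffices. Otherwise, independence of the $\zeta_i$ gives
$$\mathbb P\big(\mathcal A,\ \|U\|_F^2<mT-\varepsilon m^2\big)\le p\,\mathbb P\big(\chi^2_{mT-|\mathcal I|}<mT-\varepsilon m^2\big)\le p\,e^{-cm^3/T}.$$
Jensen's inequality, conditionally on $(\zeta_i)_{i\in\mathcal I}$, gives $h\ge p/(2T^6)$. Since $m^3/T\ge\sqrt T$, the last probability is also $o(T^{-11}h)$. This proves (18). □

### Proof of Theorem 3.3

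Let $\bar D=(1-1/T)\tilde D$. We have $\mathbb E\langle DX,U\rangle=0$ and $\mathbb E\|DX\|_F^2\le(K+1)^2mT$. By Lemma 2.3 and $P\ge1$,
$$R(\tilde D)-R(\bar D)=\Big(\frac2T-\frac1{T^2}\Big)\mathbb EQ-\frac{\mathbb E\|DX\|_F^2}{T^2}\ge\frac{2m^2}T$$
for large $T$.

On the acceptance event $\mathcal A$,
$$\ell(\check D)\le2Q+Cm^2\|\tilde\Sigma\|\le CT\|U\|_F^2. \tag{20}$$
By Lemma A.1, $\|\check D\|_F$ is therefore polynomially bounded w.o.p. on $\mathcal A$, and (13) applies. Combining (6), (12), (13) and Part 1 of Lemma 2.3 gives $\ell(\check D)\le(3/2+o(1))m^2$ w.o.p. on $\mathcal A$. On the other hand, w.o.p.
$$\ell(\bar D)\ge\big(\sqrt Q-\|\Delta Y\|_F/T\big)^2\ge(2-o(1))m^2.$$
So $\ell(\hat D)\le\ell(\bar D)$ w.o.p. By (20) and the Cauchy–Schwarz inequality, the exceptional event adds $o(1/T)$ to the risk. □

### Proof of Theorem 3.4

By Lemma A.1, w.o.p. all candidates with $\ell(\check D)\le m^2/10$ have polynomially bounded norm, so (13) applies.

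If $P\ge1$, then (12) and Part 2 of Lemma 2.3 bound the left side of (6) by $(P+2.1+o(1))m^2$.

If $P=0$, then (4) and (8) give $\|U\|_F^2\le mT+o(m^2)$ w.o.p. The first condition in (3) follows from (11). The other two follow from $V\le K^2\|U\|_F^2$ and Lemma A.1. □

### Proof of Corollary 3.1

In the original coordinates, Lemma A.1 and the condition on $\Sigma$ give
$$\|\tilde D-D\|\le C\sqrt{m\log T/T}=o(\tau)\quad\text{w.o.p.}$$
So the zero pattern is selected correctly, and by Weyl's inequality so is the rank.

On this event $D$ is feasible for the restricted fit. In standardized coordinates, comparing the two residual sums of squares gives
$$\|\Sigma^{1/2}F\|_F^2\le2\langle\Sigma F,U\rangle.$$
We may rescale $\Sigma$ here to have norm one. The inequality first shows that $\|\check D\|_F$ is polynomially bounded w.o.p. Lemma A.2 with $D_*=\Sigma D$ and $\varepsilon=1/4$ then gives
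$$\ell(\check D)\le K\|\Sigma^{1/2}F\|_F^2\le C\big((d+1)\log T+x\big)$$
outside an additional probability $2e^{-x}$.

With $x=\log^2T$ this is $o(m^2)$, so Theorem 3.4 yields Part 1. For Part 2, take $x$ a large multiple of $\log T$. The exceptional event is negligible because $\mathbb E\,\ell(\hat D)^2$ is polynomially bounded. This follows from (20) and $\|\Delta Y\|_F\le K\|U\|_F$ if $P\ge1$. If $P=0$, it follows from the bound after (19) and $V\ge\|u_1\|^2$. The bound on $R(\tilde D)$ follows from Lemma 2.3. □

### Proof of Theorem 4.1

Put $Y^\perp=Y_{-1}(I-\mathcal P_W)$. Partitioned regression gives
$$(\tilde D_r-D)X=U\mathcal P_W+(\tilde\Pi_r-\Pi)Y^\perp. \tag{21}$$
Here $\tilde\Sigma^{-1/2}\tilde\Pi_rY^\perp$ is the rank-$r$ truncated singular value decomposition of $\tilde\Sigma^{-1/2}(\Pi Y^\perp+U(\mathcal P_X-\mathcal P_W))$. So the last term in (21) has rank at most $2r$ and, w.o.p., spectral norm at most $C\|U\mathcal P_X\|$. Its squared Frobenius norm is thus $o(m^2)$. Also, $\tilde D_rX$ is $\Delta Y$ times an orthogonal projection. Hence $\ell(\tilde D_r)\le C\|U\|_F^2$, and $\ell(\check D)\le CT\|U\|_F^2$ upon acceptance.

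For a parsimonious candidate, $F(I-\mathcal P_W)=(\check\Pi-\Pi)Y^\perp$ has rank at most $2m/\log^2T$. By Lemma A.1, w.o.p.
$$|\langle F(I-\mathcal P_W),U\rangle|\le o(m)\,\|F\|_F.$$
With (13) and (14), the left side of (7) is therefore $(1+o(1))(Pm^2+\ell(\check D))$ w.o.p., for all parsimonious candidates of polynomially bounded loss. This proves the acceptance claim.

It also shows that accepted candidates have loss at most $(1/2+o(1))m^2$ w.o.p. The estimate $\bar D_r$ returned upon rejection has loss $(P+o(1))m^2$ w.o.p. As in the proof of Theorem 3.3, $R(\hat D_r)\le R(\bar D_r)+o(1/T)$.

It remains to compare $\bar D_r$ with $\tilde D_r$. By (21),
$$R(\tilde D_r)-R(\bar D_r)\ge\frac2T\,\mathbb E\langle\Delta Y\mathcal P_W,U\rangle-\frac{K^2m}T.$$
Let $\Lambda=\mathbb E[\Pi Y_{-1}W'](\mathbb E\,WW')^{-1}$ and $Z=\Pi Y_{-1}-\Lambda W$. Since $\Delta Y=(B+\Lambda)W+Z+U$ and $W$ is predictable,
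$$\mathbb E\langle\Delta Y\mathcal P_W,U\rangle=\mathbb E\|U\mathcal P_W\|_F^2+\mathbb E\langle Z\mathcal P_W,U\rangle.$$
The first term is $(P+o(1))m^2$ by (14).

Both $W$ and $\Pi Y_{-1}=\Delta Y-BW-U$ are images of $u$ under linear maps of bounded norm. As $\mathbb E\,WW'\succeq cTI$, it follows that $\|\Lambda\|\le C$, so $Z$ is such an image too. For unit vectors $a,b$, the quadratic form $a'ZW'b$ therefore has mean zero and variance at most $CT$. The columns of $Z$ lie in the range of $\Pi$, so $\mathbb E\|ZW'\|_F^2\le CrmT$.

Since $WW'\succeq cTI$ w.o.p., we get $\mathbb E\|Z\mathcal P_W\|_F^2\le Crm+o(1)=o(m^2)$. By the Cauchy–Schwarz inequality the second term is $o(m^2)$. Thus $R(\tilde D_r)-R(\bar D_r)\ge(2P-o(1))m^2/T$. □

### Proof of Proposition 4.1

By the equality in (17), it suffices to show $\mathbb E[(N+Q)/V]<0$.

The process $\xi_t=(-1)^tY_{1,t}$ is a standard Gaussian random walk, and the other components of $Y_t$ are white noise. The first component contributes $\sum_t(\xi_t+\xi_{t-1})^2$ to $V$ and $2\sum_t\xi_{t-1}\Delta\xi_t$ to $N$. The others contribute $O_p(mT)$ and $O_p(\sqrt{mT})$. For a standard Brownian motion $\mathsf B$,
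$$(N/T,\ V/T^2)\to_d\Big(\mathsf B(1)^2-1,\ 4\int_0^1\mathsf B^2\Big).$$
For each $j$, the $j$th eigenvalue of the quadratic form $T^{-2}\sum_t(\xi_t+\xi_{t-1})^2$ has a positive limit. So every moment of $T^2/V$ is eventually bounded. The same holds for $N/T$ by (8). Therefore
$$T\,\mathbb E\frac NV\to\mathbb E\,\frac{\mathsf B(1)^2-1}{4\int_0^1\mathsf B^2}.$$
In the Karhunen–Loève expansion, $\mathsf B(1)=\sum_ja_j\zeta_j$ with $\sum_ja_j^2=1$, and $\int\mathsf B^2=\sum_jb_j\zeta_j^2$ with $b_j>0$. By sign symmetry the limit equals
$$\frac14\sum_ja_j^2\operatorname{Cov}\Big(\zeta_j^2,\ 1\Big/\!\int\mathsf B^2\Big)<0.$$

Finally, for $P=0$ the proof of $XX'\succeq cTI$ in Lemma A.1 needs only $\|X\|_F\le T^3$ w.o.p. and $m\log T=o(T)$. Both hold here. Then (9) with $\Gamma=I$ and $x=10\log T$, together with $Q\le\|U\|_F^2$, gives $(\mathbb EQ^2)^{1/2}\le Cm^2\log T$. Hence $T\,\mathbb E[Q/V]\le Cm^2\log T/T\to0$. □
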